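# Minimax Regret for Multi-Resource Allocation Bandits via Linear Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear multi-resource allocation, a learner repeatedly divides $D$ resources among $K$ tasks. Each task succeeds with a probability that is an unknown linear function of its share, capped at one. The known algorithm for the general problem needs a non-convex bilinear program in every round, and its regret bound scales as $D^{3/2}\sqrt{KT}$. We give an algorithm whose only optimization steps are linear programs and whose regret is
$$\tilde O\big(\sqrt{DKT}+D\sqrt{\min\{D,K\}\,T}+D^3K^2\big).$$
We also prove a lower bound matching the first two terms. This determines the minimax regret up to logarithmic factors whenever $T\ge D^5K^3$. When the resources suffice to complete every task, the same algorithm has polylogarithmic regret. The algorithm explores through independent perturbations that enter linearly and never pass through the cap. Its rate follows from an exchange argument showing that few tasks can be both competitive and hard to learn.

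## 1 Introduction

Many systems must share limited resources among jobs whose needs are unknown. A computing platform, for instance, divides processor time, memory, and bandwidth among processes and then sees which ones finish. More resources help a process only until its success is certain.

Lattimore, Crammer, and Szepesvári (2015) formalized this as a bandit problem with $D$ resource types and $K$ tasks. Their optimistic algorithm has regret $\tilde O(D^{3/2}\sqrt{KT})$, multiplied by a factor that grows with the size of the unknown parameters. Its regret is polylogarithmic in the *resource-laden* case, where all tasks can be completed at once.

That algorithm maximizes jointly over allocations and confidence ellipsoids, a bilinear problem with no known efficient solution. Their efficient alternative assumes that no allocation can exceed the cap. To our knowledge, two questions have remained open. Can the general problem be learned efficiently with $\sqrt T$ regret? What is its minimax regret?

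Our approach comes from Shibukawa, Tanaka, Saito, and Ito (2026), who assign users to arms with concave utilities on a matching platform. They keep exploration outside the nonlinear utility, using either a bonus that is a sum of user-wise terms or a linear perturbation drawn independently for each user. We apply this idea with resources in place of users and tasks in place of arms.

### 1.1 Our contributions

We answer both questions. Throughout, let
$$m=\min\{D,K\},\qquad Q=DK+D^2m .$$

First, we give an algorithm with regret $\tilde O(\sqrt{QT}+D^3K^2)$ (Theorem 1). It solves at most $2T+\tilde O(KD^2)$ linear programs (LPs), and its regret depends only logarithmically on the size of the parameters. In the resource-laden case its regret is $\tilde O(D^3K^2)$, and it does not need to be told that this case holds.

Second, we prove a lower bound of $\Omega(\sqrt{QT})$ (Theorem 2). For $T\ge D^5K^3$, the minimax regret therefore has three regimes, up to logarithmic factors.

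| Regime | Minimax regret | Improvement over $D^{3/2}\sqrt{KT}$ |
|---|---|---|
| $K\le D$ | $D\sqrt{KT}$ | $\sqrt D$ |
| $D\le K\le D^2$ | $D^{3/2}\sqrt T$ | $\sqrt K$ |
| $K\ge D^2$ | $\sqrt{DKT}$ | $D$ |

In the middle regime, additional tasks do not increase the order of the regret.

### 1.2 Technical challenges

The first difficulty is that the position of the cap is unknown, so optimizing over both the allocation and the parameter inside the cap is non-convex. We represent the cap by estimated linear constraints and place all exploration in linear objectives.

The second difficulty is aggregated feedback. Shibukawa et al. observe an outcome for every user, whereas we observe one bit per task. Repeating a bundle of resources reveals only its total effect. We therefore perturb the allocation independently across resources, which removes the cross terms. The estimation error is then bounded by a sum of pair-wise terms, and this sum is linear in the allocation.

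The third difficulty is obtaining the optimal rate when $K$ is much larger than $D$. A nearly saturated task rarely fails, so it can be measured accurately at low cost. We show that most tasks that could absorb much resource in near-optimal allocations can also be saturated at almost no loss, in enough ways to be learned completely. The remaining tasks carry a total load of only $O(m)$ (Lemma 6).

## 2 Preliminaries

**Notations.** Let $[n]=\{1,\dots,n\}$. The $k$-th row of $x\in\mathbb R^{K\times D}$ is written $x_k$, and $\langle\cdot,\cdot\rangle$ is the entrywise inner product. For positive definite $V$, let $\|y\|_V=\sqrt{y^\top Vy}$. The symbol $\lesssim$ hides absolute constants, and $\tilde O$ also hides logarithmic factors.

### 2.1 Barycentric spanners

**Lemma 1** (Awerbuch and Kleinberg, 2008). *Let $Z\subset\mathbb R^D$ be compact and span $\mathbb R^D$. With $O(D^2\log(2D))$ linear optimizations over $Z$, one can find a basis $z^1,\dots,z^D\in Z$ in which every point of $Z$ has all coefficients in $[-2,2]$.*

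### 2.2 Potential and concentration inequalities

**Lemma 2** (Abbasi-Yadkori et al., 2011, Lemma 11). *Let $y^t\in[0,1]^D$, $\rho>0$, and $V_t=\rho I+\sum_{s<t}y^s(y^s)^\top$. Then $\sum_{t\le n}\min\{1,\|y^t\|_{V_t^{-1}}^2\}\le 2D\ln(1+n/\rho)$.*

We also use standard concentration inequalities (Boucheron et al., 2013). In particular, an $r$-Lipschitz function $f$ of a standard Gaussian vector satisfies
$$\operatorname{Var}f\le r^2,\qquad \mathbb E e^{\beta f}\le e^{\beta\mathbb Ef+\beta^2r^2/2}\quad(\beta>0).\tag{1}$$

## 3 Multi-resource allocation bandits

### 3.1 Problem setting

Let $D\ge1$ and $K\ge2$. The unknown parameter is $\nu\in[0,B]^{K\times D}$. The bound $B\ge1$ and the horizon $T$ are known. One unit of each resource is available per round, so the set of allocations is
$$\mathcal X=\Big\{x\in\mathbb R_{\ge0}^{K\times D}:\ \sum_kx_{kd}\le1\text{ for all }d\Big\}.$$

> **Problem 1.** For $t=1,\dots,T$:
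> 1. **Action:** Choose $x^t\in\mathcal X$.
> 2. **Feedback:** Observe $Y_{tk}\sim\mathrm{Bernoulli}(\min\{1,\nu_k^\top x_k^t\})$ for every $k$. These are independent given the past and $x^t$.
> 3. **Reward:** Receive $\sum_kY_{tk}$.

Let $F(x)=\sum_k\min\{1,\nu_k^\top x_k\}$ and $F^*=\max_{\mathcal X}F\le K$. The regret is
$$\mathcal R_T=TF^*-\mathbb E\sum_{t=1}^TF(x^t).$$
The instance is resource-laden if $F^*=K$.

We call $\nu_k^\top x_k$ the *load* of task $k$, and the task is *saturated* if its load equals one. Define
$$P=\{x\in\mathcal X:\nu_k^\top x_k\le1\ \forall k\},\qquad \Delta(x)=F^*-\langle\nu,x\rangle,\qquad P(a)=\{x\in P:\Delta(x)\le a\}.$$
Scaling down an overloaded row loses nothing, so $F^*=\max_P\langle\nu,x\rangle$. We fix an optimal vertex $x^*$ of $P$.

## 4 Algorithm and theoretical results

### 4.1 Elimination with linear perturbations

Let $L=\lceil\log_2(4BDKT)\rceil$ and $\kappa=1/(C_1L)$. Here $C_1$ is a sufficiently large absolute constant, and the absolute constant $C$ below is sufficiently large given $C_1$.

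Phase $\ell=1,2,\dots$ has accuracies $\tau=2^{1-\ell}$ and $\varepsilon=K\tau$. It starts with a polytope $X\subseteq\mathcal X$ and an estimate $\hat\nu$. We write
$$h_k(x)=1+2\tau-\nu_k^\top x_k,\qquad \hat h_k(x)=1+2\tau-\hat\nu_k^\top x_k,\qquad x^\flat=\frac{x}{1+2\tau}.$$

> **Algorithm 1.** Run the initialization. Then repeat the following phase until round $T$.
> 1. Measure the slack of each task and identify the unresolved tasks $U$.
> 2. Estimate all but $O(m)$ tasks of $U$ by independent resource-wise perturbations.
> 3. Estimate the rest of $U$ by Gaussian linear perturbations.
> 4. Shrink $X$.

If an instruction is undefined because an earlier estimate failed, the algorithm plays $0$ in all remaining rounds.

**Initialization.** For each pair $(k,d)$ and each $j=0,\dots,\lceil\log_2 4B\rceil$, allocate $2^{-j}$ of resource $d$ to task $k$, and nothing else, for $\lceil CDL\rceil$ rounds. Let $\hat p_j$ be the success frequency. For the first $j$ with $\hat p_j\le1/2$, set $\hat\nu_{kd}=2^j\hat p_j$. Then set
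$$u_{kd}=2(\hat\nu_{kd}+1/D),\qquad X=\{x\in\mathcal X:\hat\nu_k^\top x_k\le5/4\ \forall k\}.$$
The matrix $u$ stays fixed from now on.

**Step 1.** For each task $k$, apply Lemma 1 to $\{x_k/\hat h_k(x):x\in X\}$. This gives a basis $z^i=x^i_k/\hat h_k(x^i)$ with $x^i\in X$. Define the norm $\|\sum_ic_iz^i\|_{(k)}=\max_i|c_i|$.

Play each $(x^i)^\flat$ for $n_1=\lceil CD^2L/\tau\rceil$ rounds. Let $\nu'_k$ be the vector for which $(\nu'_k)^\top(x^i)^\flat_k$ equals the observed success frequency of task $k$, for every $i$.

If $\max_X\sum_k\hat h_k\le5\varepsilon$, set $U=\emptyset$. Otherwise set
$$U=\Big\{k:\max_{x\in X}\|x_k\|_{(k)}>2016\,\tau\Big\}.$$
For $k\notin U$, set $\nu''_k=\nu'_k$. If $U=\emptyset$, go to Step 4.

**Step 2.** We use a routine $\mathrm{Balance}_\alpha$, for $\alpha\in\{1/2,1\}$, whose input is a list of linear functions $f_1,\dots,f_n$. It first picks $x^i\in\arg\max_Xf_i$ for $i\le n$. For $t=n,\dots,2n-1$, it then picks $x^{t+1}\in X$ maximizing the linear bonus
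$$\Gamma_t(x)=\sum_i\frac{f_i(x)}{(S_i^t)^\alpha},\qquad S_i^t=\sum_{s\le t}f_i(x^s).$$
It returns the average of the $2n$ points and uses no rounds.

Let $\Lambda=m+\max_{x\in X}\sum_{k\in U}u_k^\top x_k$. Fix any $x^\circ\in X$ and let $W=\{k\in U:u_k^\top x_k^\circ\le1/8\}$. While $|W|>8\Lambda$, run the following *stage*, in which $e=(k,d)$ ranges over $W\times[D]$.

(a) Let $\lambda=4\Lambda/|W|$ and $b_d(x)=\sum_{k\in W}x_{kd}$. Compute
$$x^{(1)}=\mathrm{Balance}_1\big((b_d)_d\big),\qquad a_e=u_e+\frac{\lambda}{b_d(x^{(1)})},\qquad x^{(2)}=\mathrm{Balance}_{1/2}\big((x\mapsto a_ex_e)_e\big).$$

(b) Let $\bar x=(142x^\circ+x^{(1)}+x^{(2)})/144$, $\pi_e=\bar x_e/b_d(\bar x)$, and $q_e=(u_e\bar x_e+\pi_e)/4$. Let
$$G=\{k\in W:\ u_k^\top\bar x_k\le\lambda\ \text{ and }\ \pi_{kd}\le1/2\ \ \forall d\}.$$

(c) In each of $n_2=\lceil C(QL^6/\varepsilon^2+D^2K^2L^3/\varepsilon)\rceil$ rounds, draw independent $I_e\sim\mathrm{Bernoulli}(q_e)$ and form
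$$A_d=\sum_{k\in W}\frac{\pi_{kd}I_{kd}}{q_{kd}},\qquad A'_k=\sum_d\frac{u_{kd}\bar x_{kd}I_{kd}}{q_{kd}},\qquad \tilde x_{e}=\bar x_{e}\Big(1+\kappa\Big(\frac{I_{e}}{q_{e}}-A_d\Big)\Big).$$
For $k\notin W$, let $\tilde x_k=\bar x_k$. If all $A_d$ and $A'_k$ are at most $1/(2\kappa)$, *accept* the draw and play $\tilde x$. Otherwise play $0$.

(d) For $e=(k,d)$ with $k\in G$, let $\nu''_e$ be the average over these rounds of
$$Z_e=\frac{Y_k(I_e-q_e)}{\kappa\bar x_e(1-\pi_e)(1-q_e)}.$$
Remove $G$ from $W$.

**Step 3.** Let $H$ be the set of tasks in $U$ not yet estimated, and skip this step if $H=\emptyset$. Write $x_H$ for the rows of $x$ in $H$, and let $\rho=1/(DKB^2)$.

For $t=1,\dots,n_3$, where $n_3=\lceil C(QL^4/\varepsilon^2+DKL)\rceil$, let $V_t$ be block diagonal with blocks $\rho I+\sum_{s<t}x_k^s(x_k^s)^\top$ for $k\in H$. Draw $g_t\sim\mathcal N(0,V_t^{-1})$, whose blocks are independent. Let $x^t$ be a vertex of $X$ maximizing $|\langle g_t,x_H\rangle|$, and play $(x^t)^\flat$. Finally, for $k\in H$, set
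$$\nu''_k=\Big(\rho I+\sum_tx_k^t(x_k^t)^\top\Big)^{-1}\sum_t(1+2\tau)Y_{tk}\,x_k^t .$$

**Step 4.** Let $X'=\{x\in X:(\nu'_k)^\top x_k\le1+\tau/32\ \forall k\}$ and $M=\max_{X'}\langle\nu'',x\rangle$. The next phase starts with the estimate $\nu'$ and the polytope
$$X^+=\{x\in X':\langle\nu'',x\rangle\ge M-\varepsilon/4\}.$$

#### 4.1.1 Regret analysis

**Theorem 1.** *For every $\nu\in[0,B]^{K\times D}$, Algorithm 1 satisfies*
$$\mathcal R_T\lesssim L^{7/2}\sqrt{QT}+D^3K^2L^5 .$$
*If $F^*=K$, then $\mathcal R_T\lesssim D^3K^2L^2$.*

The proof is in Appendix B.

#### 4.1.2 Implementation by linear programs

Each optimization required by Lemma 1 is a linear-fractional program with a positive denominator, and hence an LP (Charnes and Cooper, 1962). Every other optimization in Algorithm 1 maximizes a linear function, or its absolute value, over $X$ or $X'$.

Step 3 uses two LPs per round, and the other steps use $\tilde O(KD^2)$ LPs per phase. A completed phase $\ell$ lasts at least $2^{\ell-1}$ rounds, so there are at most $L$ phases. Each LP has $O(KD)$ variables and $O(KD+KL)$ constraints. The remaining work is polynomial, with arithmetic operations and random draws counted at unit cost.

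### 4.2 Lower bound

**Theorem 2.** *Let $T\ge D^4K$. For every algorithm, there is an instance with $\max_k\|\nu_k\|_1\le1$ on which $\mathcal R_T\gtrsim\sqrt{QT}$.*

The proof is in Appendix C. Since $D^3K^2\le\sqrt{QT}$ for $T\ge D^5K^3$, Theorems 1 and 2 give the table in Section 1.1.

## 5 Conclusions

We determined the minimax regret of linear multi-resource allocation for $T\ge D^5K^3$, up to logarithmic factors, and attained it using linear programs. We have not optimized the additive term $D^3K^2$. For short horizons, and in the resource-laden case, the optimistic algorithm of Lattimore et al. (2015) can have the smaller bound. The optimal additive term remains open, as does the extension to general concave success curves.

## Appendix A Related work

**Resource allocation with semi-bandit feedback.** Lattimore et al. (2014) introduced the case $D=1$ and proved an $\Omega(\sqrt{KT})$ lower bound. The use of the low variance of nearly saturated tasks is due to them and to Lattimore et al. (2015), which is the closest earlier work. Dagan and Crammer (2018) obtained instance-dependent $O(\log T)$ regret for $D=1$ and left multiple resources for future work. Bachoc et al. (2025) and Montanari et al. (2026) divide a single budget under censored reward feedback.

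**Allocation with concave utilities.** Shibukawa et al. (2026) assign indivisible users, observe each user's outcome, and learn a shared generalized linear model. Their utility does not censor the feedback. Steps 2 and 3 adapt their decomposable bonus and independent linear perturbations, but we use none of their theorems.

**Linear bandits.** Efficient methods such as that of Gopalan (2026) optimize over a known action set, whereas our polytope $P$ is unknown. Wagenmaker et al. (2021) control estimation error through Gaussian widths, as we do in Step 3. Zhu et al. (2022) use spanners of reweighted action sets, as we do in Step 1. The vertex count in Lemma 6 follows Lenstra et al. (1990), and the testing argument in Appendix C follows Auer et al. (2002).

## Appendix B Details of Section 4.1

Let $\delta=(2DKT)^{-10}$. "With high probability" (w.h.p.) means with probability at least $1-\delta$, given the history before the step or stage in question. A step interrupted by the horizon produces no estimate, so we assume that each step analyzed lasts at most $T$ rounds.

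Call a phase *valid* if the following conditions hold at its start.

- **(V0)** $\nu_{kd}+1/D\le u_{kd}\le3(\nu_{kd}+1/D)$ for all $k,d$.
- **(V1)** $P(\varepsilon/4)\subseteq X$.
- **(V2)** $\Delta(x)\le\varepsilon$ and $\nu_k^\top x_k\le1+\tau$ for all $x\in X$ and all $k$.
- **(V3)** $|\hat h_k(x)-h_k(x)|\le h_k(x)/2$ for all $x\in X$ and all $k$.

In a valid phase, $X$ contains $(1-\tau/4)x^*+(\tau/4)P$ and therefore has nonempty interior. Moreover, every $x\in X$ satisfies
$$h_k(x)\ge\tau,\qquad u_k^\top x_k\le9,\qquad x^\flat\in P(3\varepsilon).\tag{2}$$
The last claim holds because $\Delta(x^\flat)\le(2\tau F^*+\varepsilon)/(1+2\tau)$. Lemmas 5–9 concern a valid phase.

### B.1 Technical lemmas

**Lemma 3.** *Phase 1 is valid w.h.p.*

*Proof.* Fix $(k,d)$ and let $p_j=\min\{1,2^{-j}\nu_{kd}\}$. By Bernstein's inequality, w.h.p. $|\hat p_j-p_j|\le(p_j+1/D)/100$ for all pairs and all $j$.

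The last index has $p_j\le1/4$, so the selected index $j$ exists. It has $p_j\le0.52$, so $p_j=2^{-j}\nu_{kd}$. If $j>0$, then $p_{j-1}\ge0.48$, which gives $p_j\ge0.24$ and $|\hat p_j-p_j|\le p_j/8$. Hence, whether or not $j=0$,
$$|\hat\nu_{kd}-\nu_{kd}|\le(\nu_{kd}+1/D)/8 .$$
This gives (V0). It also gives $|(\hat\nu_k-\nu_k)^\top x_k|\le(\nu_k^\top x_k+1)/8$ on $\mathcal X$.

It follows that $P\subseteq X$ and that all loads on $X$ are at most $11/7$. Since $\tau=1$ and $\varepsilon=K$, (V1) and (V2) hold. On $X$ we have $|\hat h_k-h_k|\le9/28$ and $h_k\ge10/7$, which gives (V3). ∎

**Lemma 4.** *Suppose that $f_1,\dots,f_n$ are nonnegative on $X$ and that none vanishes identically there. The output $y$ of $\mathrm{Balance}_\alpha$ satisfies $f_i(x)\le2nf_i(y)$ for all $x\in X$, and*
$$\sum_i\frac{f_i(x)}{f_i(y)}\le4n\ln(n+1)\quad(\alpha=1),\qquad \sum_i\frac{f_i(x)}{\sqrt{f_i(y)}}\le8\sum_i\sqrt{f_i(y)}\quad(\alpha=\tfrac12).$$

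*Proof.* We have $S_i^{2n}=2nf_i(y)$ and $S_i^n\ge\max_Xf_i$, which proves the first claim. We also obtain $S_i^{t+1}\le2S_i^t$ for $t\ge n$, and $S_i^{2n}\le(n+1)S_i^n$. Since $\Gamma_t$ is nonincreasing in $t$,
$$n\,\Gamma_{2n}(x)\le\sum_{t=n}^{2n-1}\Gamma_t(x^{t+1})\le2\sum_i\int_{S_i^n}^{S_i^{2n}}s^{-\alpha}\,ds .$$
Evaluating the integral gives both bounds. ∎

**Lemma 5.** *Let $\eta=10^{-6}$. W.h.p., every $x\in X$ satisfies*
$$|(\nu'_k-\nu_k)^\top x_k|\le3\eta\,h_k(x)\ \ \text{for all }k,\qquad \sum_{k\notin U}|(\nu'_k-\nu_k)^\top x_k|\le\varepsilon/96 .$$

*Proof.* Lemma 1 and (V3) give
$$\|x_k\|_{(k)}\le2\hat h_k(x)\le3h_k(x)\qquad(x\in X).\tag{3}$$
Under $(x^i)^\flat$, task $k$ fails with probability $h_k(x^i)/(1+2\tau)\ge\tau/3$. By the multiplicative Chernoff bound, w.h.p. all these probabilities are estimated with relative error at most $\eta/(2D)$.

Using $h_k\le2\hat h_k$, we get $|(\nu'_k-\nu_k)^\top z^i|\le\eta/D$. Therefore $|(\nu'_k-\nu_k)^\top y|\le\eta\|y\|_{(k)}$ for every $y$, and (3) gives the first claim. In both cases of the definition of $U$, we have $\sum_{k\notin U}\|x_k\|_{(k)}\le2016\,\varepsilon$, which gives the second. ∎

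### B.2 Structure of the unresolved tasks

The next lemma is deterministic and determines the rate.

**Lemma 6.** *Every $x\in X$ satisfies*
$$\sum_{k\in U}u_k^\top x_k\lesssim m,\qquad \sum_{k\in U}\sum_d\sqrt{u_{kd}x_{kd}}\lesssim\sqrt Q .$$

*Proof.* Assume $U\ne\emptyset$. Let $\theta=1/16$ and $\varphi(x)=(1-\theta)x^*+\theta x^\flat$. By (2), $\varphi$ maps $X$ into $P(3\theta\varepsilon)$. Note that $(1+2\tau)/\theta\le48$. By (V1) and (3),
$$z\in P(4\theta\varepsilon)\ \text{ and }\ \nu_k^\top z_k=1\quad\Longrightarrow\quad\|z_k\|_{(k)}\le6\tau.\tag{4}$$
Let $E=\{k:x_k^*=0\}$.

*First, we show that $|U\setminus E|\le2m$.* Let $S_d$ be the set of tasks that are saturated at $x^*$ and use only resource $d$. Since $x^*$ is a vertex, its number of nonzero entries is at most $D$ plus the number of saturated tasks. A task outside $E\cup\bigcup_dS_d$ is either saturated with at least two nonzero entries, or unsaturated with at least one. There are therefore at most $D$ such tasks.

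Fix $d$, let $k'$ minimize $\nu_{k'd}$ over $S_d$, and let $k\in S_d\setminus\{k'\}$. Take any $x\in X$ and put $y=\varphi(x)$. The slack $\sigma=1-\nu_k^\top y_k$ lies in $[0,\theta]$, and
$$y_{k'd}\ge(1-\theta)/\nu_{k'd}\ge\sigma/\nu_{kd}.$$
Move the amount $\sigma/\nu_{kd}$ of resource $d$ from $k'$ to $k$. This keeps the allocation in $P$, does not decrease its value, and saturates $k$. The new $k$-th row is $(1-\theta+\sigma)x_k^*+\theta x_k^\flat$.

Applying (4) to this allocation and to $x^*$ gives $\|x_k\|_{(k)}\le48\cdot12\tau$. Thus $k\notin U$, and each $S_d$ contains at most one task of $U$. Hence $|U\setminus E|\le\min\{2D,K\}\le2m$.

*Second, we bound the cheap supply available to a task in $U\cap E$.* Let $p_d\ge0$ and $\gamma_k\ge0$ be optimal dual variables for the resource and load constraints of $\max_P\langle\nu,x\rangle$. Let $c_{kd}=p_d-(1-\gamma_k)\nu_{kd}\ge0$. By strong duality, every $y\in P$ satisfies
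$$\Delta(y)=\sum_dp_d\Big(1-\sum_ky_{kd}\Big)+\sum_k\gamma_k(1-\nu_k^\top y_k)+\langle c,y\rangle\ge\langle c,y\rangle.\tag{5}$$
For $k\in E$, complementary slackness gives $\gamma_k=0$, so $c_{kd}=p_d-\nu_{kd}$. Call a pair $(k,d)$ with $k\in E$ *cheap* if $c_{kd}\le\theta\varepsilon\nu_{kd}$.

Fix $x\in X$, and let $y=\varphi(x)$ and $s_d=\sum_{j\in E}y_{jd}$. We claim that
$$\sum_{d:\,(k,d)\text{ cheap}}\nu_{kd}s_d\le3\qquad\text{for all }k\in U\cap E.\tag{6}$$
Suppose that this sum exceeds $3$ for some $k\in E$. Since $\nu_k^\top y_k\le1$, there is a vector $v\ge0$, supported on the cheap pairs of $k$, with $\nu_k^\top v=1$ and $v_d\le(s_d-y_{kd})/2$.

For any $z\in P(3\theta\varepsilon)$, consider the allocation $(y+z)/2$. The tasks in $E\setminus\{k\}$ hold at least $v_d$ of each resource $d$, and task $k$ has slack
$$\sigma(z)=1-\nu_k^\top(y_k+z_k)/2\in[0,1].$$
Move $\sigma(z)v$ from those tasks to $k$. Since $\nu_{jd}\le p_d$ for all $j\in E$, the value decreases by at most $\sum_dc_{kd}v_d\le\theta\varepsilon$. The new allocation lies in $P(4\theta\varepsilon)$ and saturates $k$. By (4), its row
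$$R(z)=(y_k+z_k)/2+\sigma(z)v$$
satisfies $\|R(z)\|_{(k)}\le6\tau$. Because $x_k^*=0$, we have the identities
$$v=2R(x^*)-R(y),\qquad z_k=2R(z)-2R(x^*)+(\nu_k^\top z_k)\,v .$$
They give $\|v\|_{(k)}\le18\tau$ and $\|z_k\|_{(k)}\le42\tau$. Taking $z=\varphi(x')$ for an arbitrary $x'\in X$ yields $\|x'_k\|_{(k)}\le48\cdot42\tau=2016\tau$. Thus $k\notin U$, which proves (6).

*Finally, we sum over pairs.* Consider the cheap pairs with $k\in U\cap E$, omitting those with $s_d=0$, for which $y_{kd}=0$. Over these pairs, $\sum y_{kd}/s_d\le D$. By (6) and the Cauchy–Schwarz inequality,
$$\sum\nu_{kd}y_{kd}\le3D,\qquad \sum\sqrt{\nu_{kd}y_{kd}}\le\Big(\sum\nu_{kd}s_d\Big)^{1/2}\Big(\sum\frac{y_{kd}}{s_d}\Big)^{1/2}\le\sqrt{3KD}.$$
Over the remaining pairs with $k\in U\cap E$, (5) gives $\sum\nu_{kd}y_{kd}\le\Delta(y)/(\theta\varepsilon)\le3$. Hence $\sum\sqrt{\nu_{kd}y_{kd}}\le\sqrt{3KD}$ for these pairs too.

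On the rows in $E$ we have $x\le48y$. Also, $\sum_{k,d}x_{kd}/D\le1$ and $\sum_{k,d}\sqrt{x_{kd}/D}\le\sqrt{KD}$. By (V0), the tasks in $U\cap E$ therefore contribute $O(D)$ and $O(\sqrt{KD})$ to the two sums in the lemma.

By (2), each task in $U\setminus E$ contributes at most $9$ and $3\sqrt D$, respectively. The first sum is also at most $9K$, and $m\sqrt D\le\sqrt Q$. Both claims follow. ∎

In particular, $\Lambda\lesssim m$. At most $8\Lambda$ tasks of $U$ are initially outside $W$, and at most $8\Lambda$ remain in $W$ after Step 2. Hence $|H|\lesssim m$.

### B.3 Estimation by independent perturbations

**Lemma 7.** *Step 2 has at most $L$ stages, and each of its rounds has expected regret at most $2\varepsilon+1/T$. In each stage, w.h.p.,*
$$\sum_{k\in G}|(\nu''_k-\nu_k)^\top x_k|\le\frac{\varepsilon}{96L}\qquad\text{for all }x\in X.$$

*Proof.* In a stage, $K\ge|W|>8m$. Thus $m=D$, $|W|>8D$, and $\lambda<1/2$. At most $|W|/4$ tasks of $W$ have $u_k^\top\bar x_k>\lambda$, and at most $D$ have some $\pi_{kd}>1/2$. Hence $|G|\ge|W|/2$, which bounds the number of stages.

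*Feasibility and regret.* For $k\in W$, (2) gives $u_k^\top\bar x_k\le1/8+18/144=1/4$. Lemma 4 gives $\bar x_e>0$, so $0<q_e\le1/2$.

Each $A_d$ and each $A'_k$ has mean at most $1$ and is a sum of independent variables in $[0,4]$. Any such sum $A$ satisfies $\mathbb Ee^{A/4}\le e^{(e-1)/4}\le2$. A draw is therefore rejected with probability at most $2(D+K)e^{-1/(8\kappa)}\le\delta$.

The column sums of $\tilde x$ equal those of $\bar x$. On acceptance, $\tilde x\ge0$ and
$$\nu_k^\top\tilde x_k\le u_k^\top\bar x_k+\kappa A'_k\le3/4\qquad(k\in W).\tag{7}$$
Thus an accepted $\tilde x$ is feasible, and $F(\tilde x)\ge\langle\nu,\tilde x\rangle-\varepsilon$ by (V2). We have $\mathbb E\tilde x=\bar x\in X$, and $|\nu_k^\top\tilde x_k|\le6DK$ for every draw and every $k$. The expected regret is consequently at most $2\varepsilon+6DK^2\delta\le2\varepsilon+1/T$.

*Moments of $Z_e$.* Let $e=(k,d)$ with $k\in G$. For $d'\ne d$, the entry $\tilde x_{kd'}$ is independent of $I_e$. All cross terms therefore vanish, and
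$$\mathbb E\big[(\nu_k^\top\tilde x_k)(I_e-q_e)\big]=\nu_e\,\kappa\bar x_e(1-\pi_e)(1-q_e).$$
By (7), the cap is inactive on acceptance, so only rejection causes bias. Hence
$$|\mathbb EZ_e-\nu_e|\le\frac{24DK\delta}{\kappa\bar x_e}\lesssim\frac{L}{n_2\bar x_e},\qquad |Z_e|\le\frac4{\kappa\bar x_e}.$$
Using (7) and independence once more,
$$\mathbb E[Y_k(I_e-q_e)^2]\le2\lambda q_e+u_e\bar x_e\lesssim a_e\bar x_e,$$
where the last step uses $b_d(\bar x)\ge b_d(x^{(1)})/144$. Thus $\mathbb EZ_e^2\lesssim L^2a_e/\bar x_e$. By Bernstein's inequality, w.h.p. all these pairs satisfy
$$|\nu''_e-\nu_e|\lesssim\sqrt{\frac{L^3a_e}{n_2\bar x_e}}+\frac{L^2}{n_2\bar x_e}.\tag{8}$$

*Summation.* We have $\bar x\ge x^{(2)}/144$. For $x\in X$, Lemma 4 gives $\sum_ex_e/\bar x_e\lesssim D^2K^2$. Lemma 4 and the Cauchy–Schwarz inequality also give
$$\sum_ex_e\sqrt{\frac{a_e}{\bar x_e}}\lesssim\sum_e\sqrt{a_ex_e^{(2)}}\le\sum_e\sqrt{u_ex_e^{(2)}}+\Big(|W|D\lambda\sum_d\frac{b_d(x^{(2)})}{b_d(x^{(1)})}\Big)^{1/2}.$$
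The first term is $O(\sqrt Q)$ by Lemma 6. The second is $O(\sqrt{\Lambda D^2L})=O(\sqrt{QL})$ by Lemma 4.

Multiplying (8) by $x_e$ and summing bounds the error by $O(L^2\sqrt{Q/n_2}+L^2D^2K^2/n_2)$. This is at most $\varepsilon/(96L)$ by the choice of $n_2$. ∎

**Lemma 8.** *W.h.p., $\big|\sum_{k\in H}(\nu''_k-\nu_k)^\top x_k\big|\le\varepsilon/96$ for all $x\in X$.*

*Proof.* Define
$$N(v)=\max_{x\in X}|\langle v,x_H\rangle|,\qquad w(V)=\mathbb E_{g\sim\mathcal N(0,V^{-1})}N(g),\qquad r(V)=\max_{x\in X}\|x_H\|_{V^{-1}}.$$
Then $r(V)\le\sqrt{\pi/2}\,w(V)$. By Jensen's inequality, $w$ is nonincreasing in the positive semidefinite order. Let $V=V_{n_3+1}$.

*First, we bound $w(V)$.* By (1), the second moment of $N(g_t)$ given the past is at most $3w(V_t)^2$. The Paley–Zygmund inequality gives $N(g_t)\ge w(V_t)/2$ with conditional probability at least $1/12$. By Azuma's inequality, except with probability $\delta/3$, at least $n_3/24$ rounds satisfy
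$$N(g_t)\ge w(V)/2.\tag{9}$$

In phase $\ell$, the polytope $X$ is cut from $\mathcal X$ by $\ell$ constraints on each single row and by $\ell-1$ further constraints. Fix the rows of $x^t$ outside $H$. Then $x_H^t$ is a vertex of the resulting slice, so it has at most $s=D+\ell(|H|+1)\lesssim DL$ nonzero entries.

Consequently, $V_t^{-1/2}x_H^t$ lies in one of at most $(DK)^s$ subspaces of dimension at most $s$, all determined before $g_t$ is drawn. Apply (1) to the norms of the projections of the standard Gaussian vector $V_t^{1/2}g_t$ onto these subspaces. By a union bound, except with probability $\delta/3$, every $t$ satisfies
$$N(g_t)=|\langle g_t,x_H^t\rangle|\lesssim\sqrt{sL}\,\|x_H^t\|_{V_t^{-1}}.\tag{10}$$

Applying Lemma 2 to each block gives $\sum_t\min\{1,\|x_H^t\|^2_{V_t^{-1}}\}\lesssim mDL$. Since $n_3\ge CDKL$, some round satisfying (9) has $\|x_H^t\|^2_{V_t^{-1}}\lesssim mDL/n_3$. Combining this with (10), we obtain
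$$w(V)\lesssim\sqrt{D^2mL^3/n_3}.\tag{11}$$

*Second, we bound the error in terms of $w(V)$.* The points $x^t$ do not depend on the feedback of this step, so we condition on all of them. By (2), the variables $\zeta_{tk}=(1+2\tau)Y_{tk}-\nu_k^\top x_k^t$ are independent, centered, and bounded by $3$. Embedding $x_k^t$ in block $k$, we have
$$\nu''_H-\nu_H=\xi-\rho V^{-1}\nu_H,\qquad \xi=V^{-1}\sum_{t}\sum_{k\in H}\zeta_{tk}x_k^t .$$
The bias satisfies $N(\rho V^{-1}\nu_H)\le r(V)\sqrt\rho\,\|\nu_H\|_2\le r(V)$.

In the convex order, a centered variable in $[-3,3]$ is dominated by three times a random sign. That in turn is dominated by four times a standard Gaussian, since $3\sqrt{\pi/2}<4$. Replacing the $\zeta_{tk}$ by such Gaussians one at a time turns $\xi$ into a Gaussian vector with covariance at most $16V^{-1}$.

For $\beta>0$, the function $e^{\beta N(\cdot)}$ is convex, so (1) yields
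$$\mathbb Ee^{\beta N(\xi)}\le\exp\big(4\beta w(V)+8\beta^2r(V)^2\big).$$
Hence $N(\xi)\lesssim\sqrt L\,w(V)$, except with probability $\delta/3$. By (11), $N(\nu''_H-\nu_H)\lesssim\sqrt{QL^4/n_3}$, which proves the claim. ∎

### B.4 Proof of Theorem 1

**Lemma 9.** *If the conclusions of Lemmas 5, 7, and 8 hold, then the next phase is valid.*

*Proof.* Condition (V0) is unchanged. The three lemmas together give $|\langle\nu''-\nu,x\rangle|\le\varepsilon/32$ on $X$.

By Lemma 5, every $x\in P\cap X$ satisfies $(\nu'_k)^\top x_k\le1+6\eta\tau$, so $P\cap X\subseteq X'$. Conversely, a load greater than one at a point of $X'$ is at most $1+\tau/32+6\eta\tau\le1+\tau/16$. Thus $X'/(1+\tau/16)\subseteq P$, and
$$F^*-\varepsilon/32\le M\le F^*+3\varepsilon/32 .$$

Every $x\in P(\varepsilon/8)$ lies in $X'$ and satisfies $\langle\nu'',x\rangle\ge F^*-5\varepsilon/32\ge M-\varepsilon/4$. This proves (V1). Every $x\in X^+$ has $\Delta(x)\le10\varepsilon/32\le\varepsilon/2$ and loads at most $1+\tau/16$. This proves (V2).

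The new slack function is $h_k-\tau$. On $X^+$ it is at least $h_k/3$, because $h_k\ge31\tau/16$ there. Lemma 5 now gives (V3). ∎

*Proof of Theorem 1.* The initialization costs $O(D^2K^2L^2)$. By Lemmas 3 and 9 and a union bound over at most $1+T(K+2)$ steps and stages, all phases are valid except with probability at most $1/(KT)$. The exceptional event contributes at most $1$ to the regret.

Validity is determined at the start of a phase. By (2) and Lemma 7, every round of a valid phase has conditional expected regret at most $3\varepsilon+1/T$. Since $\varepsilon=K\tau\le K$, the length of such a phase is at most
$$KDn_1+Ln_2+n_3\lesssim\frac{QL^7}{\varepsilon^2}+\frac{D^3K^2L^4}{\varepsilon}.$$
There are at most $L$ phases, and $\varepsilon$ halves in each. Splitting the phases at any $\varepsilon_0>0$ gives
$$\mathcal R_T\lesssim\frac{QL^7}{\varepsilon_0}+\varepsilon_0T+D^3K^2L^5 .$$
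The choice $\varepsilon_0=\sqrt{QL^7/T}$ proves the first bound.

If $F^*=K$, then (V2) gives $\sum_kh_k(x)=2\varepsilon+\Delta(x)\le3\varepsilon$ on $X$. By (V3), $\sum_k\hat h_k\le5\varepsilon$, so $U=\emptyset$ in every valid phase. Each valid phase then costs $O(KDn_1\varepsilon)=O(D^3K^2L)$, which proves the second bound. ∎

## Appendix C Details of Section 4.2

*Proof of Theorem 2.* We use two families of instances. Each has $D'$ *free* resources, and each free resource $d$ has a set $\mathcal K_d$ of $J\ge2$ candidate tasks. An instance chooses $j_d\in\mathcal K_d\cup\{0\}$ for every free $d$ and sets
$$\nu_{kd}=a_0+\omega\mathbf 1[k=j_d]\quad(k\in\mathcal K_d),\qquad \omega=\tfrac1{32}\sqrt{J/T}.$$
All unspecified entries are zero.

- **Family A.** Let $D'=\min\{D,\lfloor K/2\rfloor\}$, $J=\lfloor K/D'\rfloor$, and $a_0=1/4$. The sets $\mathcal K_d$ are disjoint.
- **Family B**, for $D\ge4$. Let $J=\min\{K,\lfloor D/2\rfloor\}$. Each resource $k\in[J]$ is an *anchor*, with $\nu_{kk}=1/4$. The other $D'=D-J$ resources are free, with $\mathcal K_d=[J]$ and $a_0=1/(4D)$.

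Since $T\ge D^4K$, we have $\omega\le1/(32D^2)\le a_0$. All row sums are at most $3/4$, so the reward is linear. The regret of a round is then a sum of nonnegative terms, one per resource. A free resource with $j_d\ne0$ contributes at least $\omega(1-x_{j_dd})$, and anchor $k$ contributes $(1-x_{kk})/4$.

Fix a family, and suppose that an algorithm has regret at most $D'\omega T/8$ on all its instances. Fix a free resource $d$ and the choices for the other free resources. Let $\mathbb P_k$ be the law of the history when $j_d=k$.

Between $\mathbb P_0$ and $\mathbb P_k$, only the success probability of task $k$ changes, from some $p$ to $p'=p+\omega x_{kd}\le3/4$. The divergence contributed by one round is zero if $x_{kd}=0$. Otherwise it is at most
$$\frac{(p-p')^2}{p'(1-p')}\le\frac{4\omega^2x_{kd}^2}{p'}.$$
We bound this quantity in three cases.

- In Family A, $p'\ge x_{kd}/4$, so it is at most $16\omega^2x_{kd}$.
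- In Family B with $x_{kk}\ge1/2$, we have $p'\ge1/8$, so it is at most $32\omega^2x_{kd}$.
- In Family B with $x_{kk}<1/2$, we have $p'\ge a_0x_{kd}$, so it is at most $16D\omega^2$.

Each pair $(t,k)$ in the third case incurs regret at least $1/8$. Under $\mathbb P_0$, the expected number of such pairs is therefore at most $D\omega T$. For either family, the chain rule gives
$$\sum_{k\in\mathcal K_d}\mathrm{KL}(\mathbb P_0\|\mathbb P_k)\le32\omega^2T+16D^2\omega^3T\le33\omega^2T .$$
By Pinsker's inequality and Jensen's inequality,
$$\frac1J\sum_{k\in\mathcal K_d}\mathbb E_k\Big[\frac1T\sum_tx_{kd}^t\Big]\le\frac1J+\sqrt{\frac{33\omega^2T}{2J}}\le\frac34 .$$
Averaging over independent uniform choices $j_d\in\mathcal K_d$ gives regret at least $D'\omega T/4$, a contradiction. Hence some instance of the family has regret greater than $D'\sqrt{JT}/256$.

This bound is $\Omega(\sqrt{mKT})$ for Family A and $\Omega(D\sqrt{mT})$ for Family B. Since $Q\le mK+2D^2m$, the theorem follows for $D\ge4$. For $D\le3$ we have $Q\lesssim mK$, so Family A suffices. ∎
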